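# Locality of Quantile Regression with Gaussian Kernels: Uniform Rates, Influence and Non-crossing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quantile regression from $m$ observations in $\mathbb R^n$ with a Gaussian kernel of width $\sigma$, regularized by the $\ell_1$-norm of the coefficients or by the RKHS norm. Both estimators solve a global non-smooth program. We prove that they nevertheless behave like local quantiles of $N=m\sigma^n$ observations. We assume a design density bounded above and below on a Lipschitz domain, and bounded conditional densities that are bounded below near a bounded quantile function. The width and the regularization parameter $\lambda$ lie in a polynomial range. All orders below hold up to powers of $\log m$.

First, the unprojected estimators satisfy a pointwise oracle inequality without moment conditions. It gives the minimax uniform rate on Hölder classes, also when an adversary replaces a polynomially small fraction of the sample. Second, for Hölder targets, changing $k\ll N$ responses moves the fit by at most order $k/N$ near them and order $1/N$ elsewhere. Third, if the conditional density is also Hölder and $\lambda\le1/m$, separately fitted curves do not cross once their levels differ by order $1/N$, far below the noise level $N^{-1/2}$. We give corresponding lower bounds and show that the $\ell_1$ scheme has breakdown point of order $\sigma^n$.

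**Key words and phrases.** Learning theory, Quantile regression, $\ell_1$-regularization, Gaussian kernels, Robustness, Uniform convergence, Quantile crossing

**AMS Subject Classification Numbers:** 68T05, 62G08, 62G35

## 1 Introduction

Let $X\subset\mathbb R^n$ be compact, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a probability measure $\rho$ on $X\times\mathbb R$ with marginal $\rho_X$. We wish to estimate the conditional $\tau$-quantile function $f_\rho^\tau$. Write
$$\phi_\tau(t)=\max\{(1-\tau)t,-\tau t\},\qquad K^\sigma(x,t)=e^{-|x-t|^2/(2\sigma^2)}$$
for the pinball loss and the Gaussian kernel. Shi, Huang, Tian and Suykens [13] analyzed the linear program
$$\min_{\alpha\in\mathbb R^m}\ \frac1m\sum_{i=1}^m\phi_\tau(f_\alpha(x_i)-y_i)+\lambda\sum_{j=1}^m|\alpha_j|,\qquad f_\alpha=\sum_{j=1}^m\alpha_jK^\sigma(\cdot,x_j).\tag{1.1}$$
They compared it with the scheme
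$$\min_{f\in\mathscr H_\sigma}\ \frac1m\sum_{i=1}^m\phi_\tau(f(x_i)-y_i)+\lambda\|f\|_\sigma^2\tag{1.2}$$
in the reproducing kernel Hilbert space (RKHS) of $K^\sigma$, studied in [7, 18]. We denote by $\hat f^\tau_{\mathbf z}$ any minimizing function of either scheme.

The rates in [7, 13, 18] come from the excess risk. They bound an $L^p$ error after the estimator has been projected onto a bounded interval. They do not tell us whether a particular prediction is accurate, which observations can affect it, or whether two fitted quantiles are correctly ordered.

Robustness of (1.1) is the first question left open in [13]. The obstacles named there are the non-smoothness of both terms and the dependence of the hypothesis space on the sample. For (1.2) there is a theory of influence functions and stability [2, 6, 9]. Its quantitative bound says that replacing $k$ observations changes the fit by $O(k/(m\lambda))$. This is uninformative when $\lambda\le1/m$, which is the case for the parameters that optimize Theorem 2 of [13].

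We show that both schemes are *local*. Under the assumptions of Section 2, the value at $x$ is determined by the observations within distance $\sigma(\log m)^{O(1)}$ of $x$, up to an error $(\log m)^{O(1)}/(m\sigma^n)$. No factor $1/\lambda$ appears. The inequality behind this gives uniform convergence rates, a finite-sample answer to the robustness question, and the resolution at which quantile curves stop crossing. To our knowledge these results are new for (1.2) as well as for (1.1). In exchange, our density assumptions are stronger than those of [13].

Pointwise theory is available for local polynomial quantile regression [4] and for series estimators [3]. Among penalized methods it is known for smoothing splines, which are linear [12], and for univariate quantile total variation denoising, which has an exact min-max formula [8]. Neither structure is present here. Zakai and Ritov [19] proved a qualitative link between consistency and localizability. Zhao and Wan [20] obtained optimal rates for Lipschitz regression under corrupted responses, using an explicitly local estimator. Crossing is often repaired after fitting [5], and monotonicity along grids of levels was studied for linear models in [10].

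Our method adapts the weighted energy estimates of finite element analysis, and Lemma 2 plays the role of superapproximation there [11]. We multiply the *coefficients* of a kernel expansion by a slowly varying weight. This preserves the monotonicity of the penalty. For the Gaussian kernel its effect on the *function* is exactly an average of small complex translations, which can be controlled by values on $X$ alone. The use of Markov's inequality on cones follows scattered data approximation [15]. Lemma 6 is a local form of the stepping stone idea of [13, 17].

Section 2 states the results. Section 3 develops the localization framework, and Section 4 gives the probabilistic estimates and the main proofs. Section 5 lists open questions. Two auxiliary lemmas are proved in the Appendix.

## 2 Main Results

Fix a compact interval $T\subset(0,1)$ of levels, possibly a single point, and a constant $c_0\in(0,1]$. Balls $B(x,t)$ are closed. We always assume the following.

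**(A1)** For every $x\in X$ and $0<t\le c_0$, some compact convex subset of $X\cap B(x,t)$ contains $x$ and a ball of radius $c_0t$. The measure $\rho_X$ has a density with values in $[c_0,1/c_0]$ on $X$.

**(A2)** There are conditional densities $p(y|x)\le1/c_0$. For $x\in X$ and $\tau\in T$ we have $|f_\rho^\tau(x)|\le1/c_0$, and $p(y|x)\ge c_0$ whenever $|y-f_\rho^\tau(x)|\le c_0$.

Closures of bounded Lipschitz domains satisfy the geometric condition. No moment of $y$ is required. Some results also use:

**(A3)** The functions $f_\rho^\tau$, $\tau\in T$, are Hölder continuous with a common positive exponent and a common constant.

**(A4)** The function $(x,y)\mapsto p(y|x)$ is Hölder continuous.

Put $L=\log m$ and $N=m\sigma^n$. For a fixed, arbitrarily small $a\in(0,1)$, we allow all parameters with
$$\sigma\le m^{-a},\qquad N\ge m^a,\qquad m^{-1/a}\le\lambda\le m^{-a}\sigma^n.\tag{2.1}$$
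Every choice in Theorems 1 and 2 of [13] with $\sigma\to0$ is of this kind. The radius of localization is
$$r=\sigma L^{2n+6}.$$

**Definition 1.** Let $\mathbf z'=\{(x_i',y_i')\}_{i=1}^m\in(X\times\mathbb R)^m$. An index $i$ is *intact* if $(x_i',y_i')=(x_i,y_i)$, and *altered* otherwise. Let $k(x)$ be the number of altered indices for which $x_i$ or $x_i'$ lies in $B(x,r)$. With $\kappa$ as below, $\mathbf z'$ is *admissible at $x$* if
$$k(x)\le NL^{-2\kappa}.\tag{2.2}$$
For scheme (1.1) we also require that either (2.2) holds at every point of $X$, or $\max_i|y_i'|\le m^{1/a}$.

The sample $\mathbf z$ is itself admissible everywhere. The perturbation may be chosen after seeing $\mathbf z$.

The four theorems share the following quantifiers. There is an exponent $\kappa$ depending only on $n$. For all sufficiently large $m$ there is one event, of probability at least $1-e^{-L^2}$, on which the conclusions hold *simultaneously* for all $\tau\in T$, all $(\sigma,\lambda)$ in (2.1), all $x\in X$, all $\mathbf z'$ and all minimizers. How large $m$ must be depends only on $X$, $T$ and the fixed constants.

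Fix an integer $d\ge0$ and put
$$E(x)=\min_{\deg P\le d}\ \sup_{X\cap B(x,r)}|f_\rho^\tau-P|,\qquad e(x)=E(x)+\frac1{\sqrt N}+\frac{k(x)}N+\Big(\frac\lambda{\sigma^n}\Big)^{1/3}.$$

**Theorem 1.** *Assume (A1) and (A2). If $\mathbf z'$ is admissible at $x$ and $L^\kappa e(x)\le1$, then for both schemes*
$$|\hat f^\tau_{\mathbf z'}(x)-f_\rho^\tau(x)|\le L^\kappa e(x).$$
*The exponent $1/3$ may be replaced by $1/2$ for (1.2), and also for (1.1) when $B(x,r)\subset X$.*

No smoothness is needed away from $x$. The next theorem compares two fits at a much finer scale than their distance from the target.

**Theorem 2.** *Assume (A1)–(A3), and let $\mathbf z'$ be admissible at $x$. For scheme (1.2),*
$$|\hat f^\tau_{\mathbf z'}(x)-\hat f^\tau_{\mathbf z}(x)|\le L^\kappa\,\frac{1+k(x)}N.\tag{2.3}$$
*The same holds for (1.1), provided $x_i'=x_i$ whenever one of these points lies in $B(x,r)$. Without this proviso it holds for (1.1) after adding $L^\kappa e(x)(k(x)/N)^{1/(2n)}$ to the right side.*

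In particular, one may rewrite the entire sample outside $B(x,r)$, keeping all responses bounded by $m^{1/a}$ in the case of (1.1), and the value at $x$ moves by at most $L^\kappa/N$. The additional term for (1.1) accounts for the change of hypothesis space near $x$.

**Theorem 3.** *Assume (A1)–(A4). If $\tau,\tau'\in T$ and $\tau'-\tau\ge L^\kappa(1+m\lambda)/N$, then for both schemes*
$$\sup_{x\in X}\left|\frac{\hat f^{\tau'}_{\mathbf z}(x)-\hat f^\tau_{\mathbf z}(x)}{f_\rho^{\tau'}(x)-f_\rho^\tau(x)}-1\right|\le\frac1L.$$
*In particular $\hat f^{\tau'}_{\mathbf z}>\hat f^\tau_{\mathbf z}$ everywhere on $X$.*

For $\lambda\le1/m$ the required gap is $1/N$ up to logarithms. Applying Theorem 1 to each curve separately would require a gap of at least $N^{-1/2}$. The following lower bounds complement these results.

**Theorem 4.** *Assume (A1)–(A3).*

*(a) Let $L^\kappa(1+m\lambda)\le k\le NL^{-2\kappa}$. For either scheme, one can change $k$ responses with inputs in $B(x,\sigma)$ so that $\sup_{X\cap B(x,r)}|\hat f^\tau_{\mathbf z'}-\hat f^\tau_{\mathbf z}|\ge L^{-\kappa}k/N$.*

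*(b) The least number of observations that must be replaced, within $X\times\mathbb R$, to make the solution of (1.1) arbitrarily large lies between $NL^{-2\kappa}$ and $CN$, where $C$ depends only on $n$ and $c_0$.*

*(c) Let $T$ have positive length. At each level of a grid in $T$ of mesh at most $L^{-\kappa}/N$, choose an extreme point of the solution set of (1.1). The resulting curves are not strictly ordered on $X$.*

Finally, we specialize Theorem 1 to Hölder classes.

**Proposition 1.** *Assume (A1) and (A2), and let $f_\rho^\tau$ be the restriction of a function in the Hölder class $C^s(\mathbb R^n)$, $s>0$. Let $0\le\eta\le m^{-a'}$ for some fixed $a'>0$, and take*
$$\sigma=\max\{m^{-1/(2s+n)},\eta^{1/(s+n)}\},\qquad\lambda=\sigma^{n+3s}.$$
*For large $m$, with probability at least $1-e^{-L^2}$, both schemes satisfy*
$$\sup_X|\hat f^\tau_{\mathbf z'}-f_\rho^\tau|\le L^{\kappa'}\big(m^{-s/(2s+n)}+\eta^{s/(s+n)}\big)$$
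*for every $\mathbf z'$ with at most $\eta m$ altered indices. Here $\kappa'$ depends only on $n$ and $s$.*

**Remark 1.** Up to logarithms no estimator does better, even with Gaussian noise. The first term is the classical lower bound [14]. For the second, a bump of width $h$ and height of order $h^s$ changes $\rho$ by $O(h^{s+n})$ in total variation. When $h$ is a small multiple of $\eta^{1/(s+n)}$, the two samples can therefore be coupled to differ in at most $\eta m$ places with probability at least $1/2$. For $s=1$ this lower bound is Theorem 3 of [20].

## 3 Framework of Localization Analysis

Fix the point $x$ and replace $X$ by $(X-x)/\sigma$. The point of interest is now $0$, the kernel is $K(x,t)=e^{-|x-t|^2/2}$, and $m\rho_X$ has density between $c_0N$ and $N/c_0$. Set
$$b=L^{2n+4},\quad R=bL,\quad A=2/a+3,\quad\omega=m^{-2A},\quad\Lambda=m\lambda.$$
The ball of localization becomes $B(0,RL)$, and $\lambda/\sigma^n=\Lambda/N$. Write $k=k(0)$ and $e=e(0)$, and let $I$ be the set of intact indices.

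Constants $c,C>0$ depend only on the fixed data, and $m$ is always large. We write $F\lesssim G$ for $F\le L^{O(1)}G$. **The exponents $O(1)$ depend only on $n$, and not on $\kappa$**, which is chosen last.

For a finite signed measure $\nu$, let $\|\nu\|$ be its total variation and $K\nu=\int K(\cdot,t)\,d\nu(t)$. We use the RKHS on all of $\mathbb R^n$, which does not change the solution of (1.2) on $X$. Note that $\|K\nu\|_\sigma\le\|\nu\|$.

A *$\tau$-score* of $f$ at $(x,y)$ is a number $u\in[\tau-1,\tau]$ that equals $\tau$ if $y>f(x)$ and $\tau-1$ if $y<f(x)$. By the subgradient conditions, every minimizer has the form $K\mu$, with $\mu$ carried by the inputs. It has scores $u_i$ such that $U=\sum_iu_i\delta_{x_i}$ satisfies
$$|KU|\le\Lambda\ \text{ at the inputs},\qquad KU\,d\mu=\Lambda\,d|\mu|\qquad\text{for (1.1)},\tag{3.1}$$
$$U=2\Lambda\mu\qquad\text{for (1.2)}.\tag{3.2}$$
The pair $(\mu,U)=(0,0)$ also satisfies these relations.

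A *cell* is a nonempty intersection of $X$ with a half-open unit lattice cube. By (A1), each $x\in X$ lies in a compact convex set $C_x\subset X\cap B(x,1)$ that contains a ball of radius $c_0$. For a cell $Q$ put
$$Q^*=\bigcup_{x\in Q}C_x,\qquad M_Q(g)=\sup_{Q^*}|g|.$$
Each point belongs to at most $3^n$ of the sets $Q^*$.

An entire function $g$ on $\mathbb C^n$, real on $\mathbb R^n$, is called *tame* if $|g(z)|\le m^Ae^{|\operatorname{Im}z|^2}$. Since $|K\nu(z)|\le\|\nu\|e^{|\operatorname{Im}z|^2/2}$, the function $K\nu$ is tame when $\|\nu\|\le m^A$. The next lemma is proved in the Appendix.

**Lemma 1.** *Let $g$ be tame and $Q$ a cell.*

*(i) Some real polynomial of degree at most $D=\lceil3AL\rceil$ differs from $g$ by at most $\omega$ at all complex points within distance $2$ of $Q$.*

*(ii) If $x\in Q^*$, $\zeta\in\mathbb C^n$ and $|\zeta|\le L^{-2}$, then $|g(x+\zeta)-g(x)|\le CL^2|\zeta|M_Q(g)+C\omega$.*

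*(iii) If $M_Q(g)\ge m^{-2}$, then $Q^*$ contains a ball of radius $cL^{-2}$ on which one of $g$ and $-g$ is at least $M_Q(g)/2$.*

We now introduce the weight. Let $\mathscr Q$ be the set of cells meeting $B(0,R)$, so that $|\mathscr Q|\lesssim1$, and put
$$w(t)=e^{-|t|^2/(2b^2)},\qquad w_Q=\sup_Qw.$$
For $Q\in\mathscr Q$ we have $Q^*\subset B(0,2R)$. Also $w\ge w_Q/2$ on $Q^*$, because $|\nabla\log w|\le2L/b$ on that ball. To $g=K\nu$ we associate a local size and a test function:
$$S=\sum_{Q\in\mathscr Q}w_QM_Q(g),\qquad\psi=\begin{cases}K(w\nu)&\text{for (1.1)},\\ \sqrt w\,K(\sqrt w\,\nu)&\text{for (1.2)}.\end{cases}\tag{3.3}$$
Clearly $|g(0)|\le S$. The key fact is that $\psi$ is close to $wg$, even when $\nu$ is polynomially larger than $g$.

**Lemma 2.** *Let $\|\nu\|\le m^A$. Then $\psi$ is tame, and*
$$|\psi(x)-w(x)g(x)|\le CL^{-2n-1}w(x)M_Q(g)+C\omega\qquad(x\in Q\in\mathscr Q).\tag{3.4}$$
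*For real $|x|>R$ we have $|\psi(x)|+w(x)|g(x)|\le\omega$.*

*Proof.* Tameness follows from the definition. Put $v=(1+b^2)^{-1/2}$, and let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. Completing the square and evaluating a Gaussian integral give
$$K(x,t)w(t)=e^{-v^2|x|^2/2}\exp\Big\{-\frac{|(1-v^2)x-t|^2}{2(1-v^2)}\Big\}=(1-v^2)^{n/2}e^{-v^2|x|^2/2}\,\mathbb EK\big((1-v^2)x+\mathrm iv\xi,\,t\big).$$
The first equality shows that $|K(w\nu)(x)|\le m^Ae^{-cL^2}$ for $|x|>R$. The same bound holds for $wg$. Integrating the second equality against $\nu$ yields
$$K(w\nu)(x)=(1-v^2)^{n/2}e^{-v^2|x|^2/2}\ \mathbb E\,g\big(x-v^2x+\mathrm iv\xi\big).\tag{3.5}$$

Let $x\in Q\in\mathscr Q$. The factor before the expectation is $w(x)(1+O(L^2/b^2))$. The event $|\xi|>L$ contributes at most $m^A\,\mathbb E[e^{v^2|\xi|^2/2};|\xi|>L]\le\omega$. Outside this event, the displacement in (3.5) has length at most $3L/b=3L^{-2n-3}$. Lemma 1(ii) now gives (3.4) for (1.1).

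For (1.2), apply the same argument to $\sqrt w$, whose width is $\sqrt2\,b$, and multiply by $\sqrt{w(x)}$. $\square$

We record the consequence
$$\sum_{Q\in\mathscr Q}\sup_Q|\psi|\le2S+L^{O(1)}\omega.\tag{3.6}$$
The test functions were chosen to fit the optimality conditions, as follows.

**Lemma 3.** *Let $(\mu,U)$ and $(\mu',U')$ both satisfy (3.1), each with its own inputs, or both satisfy (3.2). Let $\mu^\circ$ be any finite signed measure, and form $\psi$ from $\nu=\mu'-\mu-\mu^\circ$. For (1.1),*
$$\int\psi\,d(U-U')=\int w\,(KU\,d\mu'-\Lambda\,d|\mu'|)+\int w\,(KU'\,d\mu-\Lambda\,d|\mu|)+\int w\,K(U'-U)\,d\mu^\circ.\tag{3.7}$$
*This is at most $2\Lambda\|\mu^\circ\|$ if the two sets of inputs coincide and carry $\mu^\circ$. For (1.2),*
$$\int\psi\,d(U-U')\le\tfrac12\Lambda\|\mu^\circ\|^2.\tag{3.8}$$

*Proof.* By symmetry of $K$, the left side of (3.7) equals $\int w\,K(U-U')\,d\nu$. Expand this and use (3.1). When the inputs coincide, the first two integrals on the right are nonpositive.

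For (1.2), put $F=K(\sqrt w\,\nu)$ and $F^\circ=K(\sqrt w\,\mu^\circ)$. By (3.2), the left side of (3.8) equals $-2\Lambda\langle F+F^\circ,F\rangle_\sigma$, which is at most $\frac12\Lambda\|F^\circ\|_\sigma^2$. $\square$

## 4 Concentration Estimates

Randomness enters only through the next lemma, proved in the Appendix. It defines the event in the theorems.

**Lemma 4.** *With probability at least $1-e^{-L^2}$, the following holds for every choice of origin and width. Let $G$ be a cell $Q$ or a ball contained in some $Q^*$. Let each of $f_0,f_1$ be a tame function, $\pm\infty$, or some $f_\rho^\tau$. Put*
$$W=\{(x,y):x\in G,\ f_0(x)\le y\le f_1(x)\},$$
*where either inequality may be made strict. Then for every tame $\psi$,*
$$\Big|\sum_{(x_i,y_i)\in W}\psi(x_i)-m\int_W\psi\,d\rho\Big|\lesssim\big(1+\sqrt{m\rho(W)}\big)\sup_G|\psi|+m\omega.\tag{4.1}$$
*In particular, the number $\#W$ of observations of $\mathbf z$ in $W$ satisfies*
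$$\tfrac12m\rho(W)-L^{O(1)}\le\#W\le2m\rho(W)+L^{O(1)}.\tag{4.2}$$

We work on this event from now on. In Sections 4.1–4.3, $\mathbf z'$ is admissible at $0$. By (4.2), every cell contains at most $CN$ inputs of $\mathbf z$.

### 4.1 Bounding the coefficients

**Lemma 5.** *Every minimizer for $\mathbf z'$ has coefficient norm at most $m^{A-2}$.*

*Proof.* For (1.2), relation (3.2) gives the bound $1/(2\lambda)$. For (1.1) with $\max|y_i'|\le m^{1/a}$, comparison with $\alpha=0$ gives the bound $m^{2/a}$.

In the remaining case, (2.2) holds everywhere. We claim that every tame $f$ satisfies
$$\sum_i\big\{\phi_\tau(f(x_i')-y_i')-\phi_\tau(-y_i')\big\}\ge-Cm.\tag{4.3}$$
Put $u_i^*=\tau-\mathbf 1\{y_i\le f_\rho^\tau(x_i)\}$ and
$$h_i=\phi_\tau(f(x_i)-y_i)-\phi_\tau(f_\rho^\tau(x_i)-y_i)+u_i^*\,(f-f_\rho^\tau)(x_i).$$
By convexity $h_i\ge0$. Moreover $h_i=|f(x_i)-y_i|$ when $y_i$ lies strictly between $f_\rho^\tau(x_i)$ and $f(x_i)$. The left side of (4.3) is at least
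$$\sum_{i\in I}h_i-\sum_{i=1}^mu_i^*f(x_i)-\sum_{i\notin I}\big(|f(x_i)|+|f(x_i')|\big)-Cm.$$
The variables $u_i^*$ have conditional mean zero. By (4.1) and (2.2), the contribution of a cell $Q$ to the two middle sums is therefore at most $NL^{-2n-1}M_Q(f)+1$ in absolute value. There are at most $Cm/N$ cells, so those with $M_Q(f)\le8/c_0$ contribute at most $Cm$.

If $M_Q(f)>8/c_0$, take the ball of Lemma 1(iii), and suppose by symmetry that $f\ge M_Q(f)/2$ on it. By (A2), (4.2) and (2.2), at least $cNL^{-2n}$ intact observations have $x_i$ in this ball and $f_\rho^\tau(x_i)<y_i\le2/c_0$. Each has $h_i\ge M_Q(f)/4$. Since the sets $Q^*$ have bounded overlap, these terms outweigh the contribution of $Q$ to the middle sums. This proves (4.3).

Suppose that a minimizer has norm greater than $m^{A-2}$, and scale it down to that norm. The resulting function is tame, and by convexity its objective value is at most that of $0$. Then (4.3) gives $\lambda m^{A-2}\le C$, contradicting (2.1). $\square$

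### 4.2 Approximation with sample centers

**Lemma 6.** *Let $P$ have degree at most $d$, with $|P|\le2/c_0$ on $X\cap B(0,RL)$.*

*(i) There is a measure $\mu^*$ on $B(0,RL)$ with $\|\mu^*\|\lesssim1$ and $|K\mu^*-P|\le\omega$ on $B(0,2R)$.*

*(ii) For $1/m\le\varepsilon\le1$ there is a measure $\mu_\varepsilon$, carried by intact inputs, with $\|\mu_\varepsilon\|\lesssim1/\varepsilon$ and $|K\mu_\varepsilon-P|\le\varepsilon$ on $X\cap B(0,2R)$.*

*Proof.* By (A1), $X\cap B(0,RL)$ contains a ball of radius $c_0RL$. Hence $P$ and all its derivatives are bounded by $C$ on $B(0,RL)$. Convolution with the standard Gaussian density acts on polynomials as $e^{\nabla^2/2}$. Thus the polynomial $\tilde P=(2\pi)^{-n/2}e^{-\nabla^2/2}P$ satisfies $K(\tilde P\,dt)=P$. Let $\mu^*$ be the restriction of $\tilde P\,dt$ to $B(0,RL)$. The omitted Gaussian tail is at most $\omega$ on $B(0,2R)$, which proves (i).

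Put $F=K\mu^*$, so that $\|F\|_\sigma\lesssim1$. Let $J=\{i\in I:|x_i|\le3R\}$, so that $|J|\lesssim N$. For $\gamma>0$, the minimizer of
$$\sum_{j\in J}(f-F)(x_j)^2+\gamma\|f\|_\sigma^2$$
is $K\mu_\varepsilon$, where $\mu_\varepsilon=\gamma^{-1}\sum_{j\in J}g(x_j)\delta_{x_j}$ and $g=F-K\mu_\varepsilon$. Comparison with $f=F$ gives
$$\sum_{j\in J}g(x_j)^2\le\gamma\|F\|_\sigma^2,\qquad\|\mu_\varepsilon\|\le\sqrt{|J|/\gamma}\,\|F\|_\sigma.$$
Take $\gamma=N\varepsilon^2L^{-j_0}$, with $j_0=j_0(n)$ large. Then $\|\mu_\varepsilon\|\lesssim1/\varepsilon$ and $g$ is tame.

Let $Q$ meet $B(0,2R)$, and suppose $M_Q(g)\ge m^{-2}$. The ball of Lemma 1(iii) contains at least $cNL^{-2n}$ inputs indexed by $J$. Therefore $cNL^{-2n}M_Q(g)^2\le\gamma\|F\|_\sigma^2$, which gives $M_Q(g)\le\varepsilon/2$. Together with (i), this proves (ii). $\square$

The next lemma extends the constraint in (3.1) from the inputs to the domain.

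**Lemma 7.** *If $F$ is tame and $|F|\le\Lambda$ at the intact inputs, then*
$$M_Q(F)\le\Lambda\Big\{1+L^{O(1)}\Big(\frac{1+k}N\Big)^{1/n}\Big\}+C\omega\qquad(Q\in\mathscr Q).$$

*Proof.* Let $x\in C_{x'}\subset Q^*$. Contract the ball of radius $c_0$ in $C_{x'}$ towards $x$ by a factor $h=L^{O(1)}((1+k)/N)^{1/n}$. By (4.2), for a suitable exponent the contracted ball contains more than $k$ inputs of $\mathbf z$, and hence an intact one. That input is within $2h$ of $x$.

For large $\kappa$, (2.2) gives $h\le L^{-3}$. Lemma 1(ii) then yields $|F(x)|\le\Lambda+CL^2hM_Q(F)+C\omega$. Take the supremum over $x$ and rearrange. $\square$

### 4.3 A weighted coercivity inequality

The following inequality holds uniformly in both functions. This is what allows us to compare two estimators that depend on the same data.

**Proposition 2.** *Let $f_0=K\mu_0$ and $f_1=K\mu_1$, with $\|\mu_0\|,\|\mu_1\|\le m^{A-1}$. Suppose that $|f_0-f_\rho^\tau|\le c_0/2$ on $X\cap B(0,2R)$. For $i\in I$, let $u_i^0$ and $u_i^1$ be $\tau$-scores of $f_0$ and $f_1$, and put $d_i=u_i^0-u_i^1$. Form $g$, $S$ and $\psi$ from $\nu=\mu_1-\mu_0$. There is $\kappa_0=\kappa_0(n)$ such that*
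$$N\beta S\le\sum_{i\in I}d_i\psi(x_i)+L^{\kappa_0}N\beta^2\qquad\text{whenever}\quad L^{\kappa_0}\frac{1+k}N\le\beta\le L^{-2n-1}.\tag{4.4}$$

*Proof.* Write $M_Q=M_Q(g)$ and $\Phi(M)=M\min\{M,1\}$. The definition of scores gives $|d_i|\le1$ and $d_ig(x_i)\ge0$. Moreover, $|d_i|=1$ if $y_i$ lies strictly between $f_0(x_i)$ and $f_1(x_i)$, and $d_i=0$ if it lies outside the closed interval they bound. Thus (4.2) gives
$$\sum_{i\in I,\ x_i\in Q}|d_i|\le CN\min\{M_Q,1\}+L^{O(1)}.\tag{4.5}$$

For a lower bound, let $Q\in\mathscr Q$ have $M_Q\ge m^{-2}$. Suppose by symmetry that $g\ge M_Q/2$ on the ball of Lemma 1(iii). Consider the observations with $x_i$ in that ball and
$$f_0(x_i)<y_i<f_0(x_i)+\tfrac12\min\{M_Q,c_0\}.$$
The conditional density is at least $c_0$ in this strip, and each intact observation in it has $d_i=1$. By (4.2),
$$\sum_{i\in I,\ x_i\in Q^*}d_ig(x_i)\ge cNL^{-2n}\Phi(M_Q)-L^{O(1)}(1+k)M_Q.\tag{4.6}$$
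This also holds when $M_Q<m^{-2}$, since the right side is then nonpositive.

Multiply (4.6) by $w_Q$ and sum over $\mathscr Q$. Since all $d_ig(x_i)$ are nonnegative, $w\ge w_Q/2$ on $Q^*$, and the overlap is bounded, we obtain a lower bound for $\sum_{i\in I}d_iw(x_i)g(x_i)$. Replace $wg$ by $\psi$, using Lemma 2 and (4.5). The result is
$$\sum_{i\in I}d_i\psi(x_i)\ge\big(cL^{-2n}-CL^{-2n-1}\big)N\sum_{Q\in\mathscr Q}w_Q\Phi(M_Q)-L^{O(1)}(1+k)S-Cm\omega.$$
The first bracket is at least $c_1L^{-2n}$ for some constant $c_1>0$.

We have $\Phi(M)\ge tM-t^2$ for $0\le t\le1$. With $t=2\beta L^{2n}/c_1\le1$, the first term is therefore at least $2N\beta S-L^{O(1)}N\beta^2$. For large $\kappa_0$, the two subtracted terms are at most $N\beta S$ and $N\beta^2$ respectively. This proves (4.4). $\square$

We use (4.4) in the following form. Suppose that $(1+k)/N\le\delta\le CL^{-\kappa}$ and $H\ge0$. Then
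$$H+\sum_{i\in I}d_i\psi(x_i)\lesssim N(\delta S+\delta^2)\quad\Longrightarrow\quad S\lesssim\delta\ \text{ and }\ H\lesssim N\delta^2.\tag{4.7}$$
To see this, choose $\beta=L^{O(1)}\delta$ so large that it meets the lower bound in (4.4) and the term containing $S$ in the hypothesis is at most $N\beta S/2$. The upper bound on $\beta$ holds when $\kappa$ is large.

Since $N\delta^2\ge1/m$, additive errors of size $L^{O(1)}m^A\omega$ are absorbed in (4.7). We omit them below.

### 4.4 Proofs of main results

*Proof of Theorem 1.* Let $P$ attain $E(0)$. Since $E(0)\le1/c_0$, Lemma 6 applies to $P$. Take $\mu^\circ=\mu_\varepsilon$ with $\varepsilon=e$ for (1.1), and $\mu^\circ=\mu^*$ for (1.2). Then $f_0=K\mu^\circ$ satisfies $|f_0-f_\rho^\tau|\le2e$ on $X\cap B(0,2R)$. Put $u_i^0=\tau-\mathbf 1\{y_i\le f_0(x_i)\}$ for all $i$.

Let $f_1=\hat f^\tau_{\mathbf z'}=K\mu'$, with scores $u_i^1$ and score measure $U'$. By Lemma 5, Proposition 2 applies. We decompose
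$$\sum_{i\in I}d_i\psi(x_i)=\mathscr S_1+\mathscr S_2+\mathscr S_3,$$
where
$$\mathscr S_1=\sum_{i=1}^mu_i^0\psi(x_i),\qquad\mathscr S_2=\sum_{i\notin I}\big(u_i^1\psi(x_i')-u_i^0\psi(x_i)\big),\qquad\mathscr S_3=-\int\psi\,dU'.$$

For $x\in Q\in\mathscr Q$, the conditional probability of $y\le f_0(x)$ differs from $\tau$ by at most $2e/c_0$. Apply (4.1) to $Q\times\mathbb R$ and to $\{x\in Q,\ y\le f_0(x)\}$, and then use (3.6). This gives
$$|\mathscr S_1|\lesssim(Ne+\sqrt N)S\lesssim NeS.$$
By (3.6) and Lemma 2 we also have $|\mathscr S_2|\lesssim kS\le NeS$.

For $\mathscr S_3$, use Lemma 3 with $(\mu,U)=(0,0)$. For (1.2), it gives $\mathscr S_3\lesssim\Lambda\le Ne^2$, and we set $H=0$. For (1.1), set $H=\Lambda\int w\,d|\mu'|$. Then
$$H+\mathscr S_3=\int w\,KU'\,d\mu^\circ\le\Lambda\|\mu^\circ\|\lesssim\Lambda/e\le Ne^2.$$
Now (4.7) with $\delta=e$ gives $S\lesssim e$. Hence $|f_1(0)-f_\rho^\tau(0)|\le S+2e\lesssim e$. For (1.1) we also obtain
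$$\Lambda\int w\,d|\mu'|\lesssim Ne^2.\tag{4.8}$$

The argument for (1.2) used only $\Lambda\le Ne^2$, so it allows the exponent $1/2$. For (1.1) with $B(0,RL)\subset X$, take $\mu^\circ=\mu^*$ instead. Lemma 7 gives $|KU'|\le2\Lambda+C\omega$ on $B(0,R)$, while $w\le e^{-L^2/2}$ outside that ball. Thus $H+\mathscr S_3\lesssim\Lambda$, and the exponent $1/2$ is again allowed. $\square$

Under (A3) we have $E(x)\le m^{-c}$ for all $x$ and $\tau$. Theorem 1 with $\mathbf z'=\mathbf z$ therefore gives
$$\sup_{\tau\in T}\ \sup_X|\hat f^\tau_{\mathbf z}-f_\rho^\tau|\le m^{-c}.\tag{4.9}$$
Also $e(x)\le2L^{-2\kappa}$ whenever (2.2) holds at $x$.

*Proof of Theorem 2.* Take $f_0=\hat f^\tau_{\mathbf z}=K\mu$ and $f_1=\hat f^\tau_{\mathbf z'}=K\mu'$, with score measures $U$ and $U'$. Proposition 2 applies by (4.9) and Lemma 5. Separating the altered indices gives
$$\sum_{i\in I}d_i\psi(x_i)\le\int\psi\,d(U-U')+CkS.$$
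Apply Lemma 3 with $\mu^\circ=0$. For (1.2), the integral is nonpositive. For (1.1), the part of (3.7) outside $B(0,R)$ is at most $Cm^Ae^{-L^2/2}\le\omega$. The part inside is nonpositive if the inputs there are unchanged. In both cases, (4.7) with $\delta=(1+k)/N$ proves (2.3).

It remains to treat (1.1) when inputs near $0$ are moved, so that $k\ge1$. Both $KU$ and $KU'$ satisfy the hypothesis of Lemma 7. Estimate (4.8) holds for $\mu'$ and also for $\mu$. Thus (3.7) gives
$$\int\psi\,d(U-U')\lesssim(k/N)^{1/n}\,\Lambda\int w\,d(|\mu|+|\mu'|)\lesssim Ne^2(k/N)^{1/n}.$$
Apply (4.7) with $\delta=(1+k)/N+e\,(k/N)^{1/(2n)}$. $\square$

*Proof of Theorem 3.* Here $\mathbf z'=\mathbf z$ and $k=0$. Put
$$\varepsilon=L^{-\kappa/3},\qquad\Delta=\tau'-\tau,\qquad\Delta_0=\varepsilon^{-3}(1+\Lambda)/N.$$
We may assume $\Delta_0\le\Delta\le2\Delta_0$. Indeed, a longer interval can be divided into pieces of such lengths, with any minimizers at the division points, and the resulting inequalities can be added. By (2.1) we then have $\Delta\le m^{-c}$.

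Let $q=1/p(f_\rho^\tau(0)|0)\in[c_0,1/c_0]$. By (A2) and (A4),
$$f_\rho^{\tau'}(0)-f_\rho^\tau(0)=\Delta q\,(1+O(m^{-c})).\tag{4.10}$$
Apply Lemma 6 to the constant polynomial $q$. Take $\mu^\circ=\Delta\mu_\varepsilon$ for (1.1), and $\mu^\circ=\Delta\mu^*$ for (1.2). We use Proposition 2 at level $\tau'$, with
$$f_0=\hat f^\tau_{\mathbf z}+K\mu^\circ,\qquad f_1=\hat f^{\tau'}_{\mathbf z},\qquad u_i^0=\tau'-\mathbf 1\{y_i\le f_0(x_i)\}.$$
Its hypothesis on $f_0$ follows from (4.9) and $|f_\rho^{\tau'}-f_\rho^\tau|\le\Delta/c_0$.

Let $u_i$ and $U$ be the scores and score measure of $\hat f^\tau_{\mathbf z}$, and let $u_i^1$ and $U'$ be those of $f_1$. Then
$$\sum_id_i\psi(x_i)=\sum_i(u_i^0-u_i)\psi(x_i)+\int\psi\,d(U-U').$$
Relations (3.1) and (3.2) do not involve the level. Lemma 3 therefore bounds the integral by $L^{O(1)}\Lambda\Delta/\varepsilon\lesssim N(\Delta\varepsilon)^2$.

For the remaining sum, fix $Q\in\mathscr Q$ and put
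$$W=\{(x,y):x\in Q,\ \hat f^\tau_{\mathbf z}(x)<y\le f_0(x)\}.$$
This strip has thickness $\Delta(q+O(\varepsilon))>0$. For $x_i\in Q$ we have
$$u_i^0-u_i=\Delta-\mathbf 1_W(x_i,y_i)$$
unless $y_i=\hat f^\tau_{\mathbf z}(x_i)$. By (4.2) there are at most $L^{O(1)}$ such exceptions.

By (A3), (A4) and (4.9), $p(y|x)=1/q+O(m^{-c})$ on $W$. Every vertical section of $W$ thus has conditional probability $\Delta(1+O(\varepsilon))$. Applying (4.1) to $W$ and to $Q\times\mathbb R$ gives
$$\Big|\sum_{x_i\in Q}(u_i^0-u_i)\psi(x_i)\Big|\lesssim\big(N\Delta\varepsilon+\sqrt{N\Delta}+1\big)\sup_Q|\psi|\lesssim N\Delta\varepsilon\sup_Q|\psi|,$$
where we used $N\Delta\ge\varepsilon^{-3}$.

Sum over $\mathscr Q$ and apply (4.7) with $\delta=\Delta\varepsilon$. We obtain
$$|\hat f^{\tau'}_{\mathbf z}(0)-\hat f^\tau_{\mathbf z}(0)-\Delta q|\le S+\Delta\varepsilon\lesssim\Delta\varepsilon.$$
For large $\kappa$ this is at most $\Delta L^{-2}$. Together with (4.10), it proves the theorem. $\square$

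*Proof of Theorem 4.* Note that (A2) implies $\tau\ge c_0^2$.

(a) By (4.2) and (4.9), at least $cN$ observations have $|x_i|\le1$ and $y_i<\hat f^\tau_{\mathbf z}(x_i)$. Change $k$ of their responses to $1/c_0+2$. By Theorem 1 the new responses lie above the new fit, so each of their scores increases by $1$.

Let $M$ be the supremum in the statement, and let $x_j$ be one of these $k$ inputs. Bounding the intact terms by (4.5) gives
$$K(U'-U)(x_j)\ge k\exp(-2)-L^{O(1)}(NM+1).$$
The left side is at most $2\Lambda$ for (1.1), and at most $2\Lambda M\le2NM$ for (1.2). Hence $k\lesssim NM+1+\Lambda$, which proves (a) for large $\kappa$.

(b) Lemma 5 gives the lower bound. For the upper bound, replace $k$ observations by $(0,Y)$. If a minimizer had value less than $Y$ at $0$, these observations would all have score $\tau$. The cell counts give $\sum_iK(0,x_i)\le CN$. Since $0$ is now an input, (3.1) would imply
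$$k\tau-CN\le KU'(0)\le\Lambda\le N.$$
This is false when $k/N$ is a sufficiently large constant. Every minimizer then has value at least $Y$ at $0$, and $Y$ is arbitrary.

(c) We use the original coordinates. By (A2), $f_\rho^{\tau'}-f_\rho^\tau\ge c_0(\tau'-\tau)$ for $\tau'>\tau$. Together with (A3) and (4.9), this gives a fixed interval $T'\subset T$ of positive length and a fixed ball in $X$ on which $|\hat f^\tau_{\mathbf z}|\ge c$ for all $\tau\in T'$. By Lemma 5, every point of that ball is within $\sigma L$ of a center with nonzero coefficient. There are consequently at least $c(\sigma L)^{-n}$ nonzero coefficients.

An extreme solution $\alpha$ interpolates at least as many observations as it has nonzero coefficients. Otherwise, some $\alpha^\circ\ne0$ supported on the support of $\alpha$ has $f_{\alpha^\circ}=0$ at all interpolated inputs. The objective is then affine along $\alpha+t\alpha^\circ$ for small $|t|$, hence constant, which contradicts extremality.

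The grid has at least $cL^\kappa N$ levels in $T'$. Their curves interpolate at least $cL^{\kappa-n}m>m$ observations in total, counted with multiplicity. Two of the curves therefore pass through the same observation. $\square$

*Proof of Proposition 1.* The parameters satisfy (2.1) for a sufficiently small $a$. With $d=\lceil s\rceil$, Taylor's theorem gives $E(x)\le Cr^s$. Each of $N^{-1/2}$, $k(x)/N$ and $(\lambda/\sigma^n)^{1/3}$ is at most $\sigma^s$. Thus $\mathbf z'$ is admissible everywhere, and Theorem 1 applies at every point. $\square$

## 5 Conclusion

Under regular design and noise, a single weighted inequality controls the pointwise error of Gaussian kernel quantile regression, its response to altered data, and its dependence on the level. In finite-sample form, and up to logarithms, it answers the robustness question of [13]. For Hölder targets, the influence of $k$ responses on the linear program is local and at most of order $k/(m\sigma^n)$, and breakdown occurs when $k$ is of order $m\sigma^n$. We have not studied the population Bouligand derivative proposed in [13]. Several other questions remain.

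- Is the additional term in Theorem 2 necessary? If so, an observation can have more influence as a kernel center than as a response.
- Is the exponent $1/3$ in Theorem 1 sharp for (1.1) at the boundary? It comes from representing polynomials by Gaussians whose centers lie in $X$.
- We have made no attempt to optimize the logarithms. What is the true radius of localization, and what survives when the design density vanishes?

## 6 Appendix

*Proof of Lemma 1.* Fix $x_Q\in Q$, and let $z\in\mathbb C^n$ be within distance $2$ of $Q$. The entire function $t\mapsto g(x_Q+t(z-x_Q))$ is bounded by $Cm^A$ on $|t|\le3$. By Cauchy's estimates, the Taylor polynomial $P$ of $g$ at $x_Q$ of degree $D$ satisfies $|g(z)-P(z)|\le Cm^A3^{-D}\le\omega$. This proves (i).

Wilhelmsen's inequality [16] states that a real polynomial of degree at most $D$ on a compact convex body of minimal width $\ell$ satisfies $\sup|\nabla P|\le(4D^2/\ell)\sup|P|$, with both suprema taken over the body. Let $x\in C_{x'}\subset Q^*$. The body $C_{x'}$ has width at least $2c_0$. Iterating the inequality on it gives, for every multi-index $\gamma$,
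$$|\partial^\gamma P(x)|\le(2D^2/c_0)^{|\gamma|}\,(M_Q(g)+\omega).$$
Taylor expansion at $x$ then yields
$$|P(x+\zeta)-P(x)|\le\big(\exp(CL^2|\zeta|)-1\big)(M_Q(g)+\omega),$$
which proves (ii).

For (iii), choose $x\in C_{x'}\subset Q^*$ with $|g(x)|\ge\frac34M_Q(g)$. Contract the ball of radius $c_0$ in $C_{x'}$ towards $x$ by a small multiple of $L^{-2}$. The contracted ball stays in $C_{x'}$ by convexity, and (ii) gives the conclusion. $\square$

*Proof of Lemma 4.* We use the relative Vapnik–Chervonenkis inequalities [1, Theorem 5.1] in the following form. Let a class of sets have growth function $\Pi$, and put $V=\log\Pi(2m)+\log(8/\delta)$. With probability at least $1-\delta$, every set $W$ in the class satisfies
$$|\#W-m\rho(W)|\le2\sqrt{Vm\rho(W)}+4V.\tag{6.1}$$

Call a set *basic* if it or its complement has one of the forms
$$\{ty+P(x)>0\},\qquad\{y<f_\rho^\tau(x)\},\qquad\{y\le f_\rho^\tau(x)\},$$
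with $t\in\mathbb R$, $\deg P\le D$ and $\tau\in T$. The first family has VC dimension at most $(D+1)^n+1$, and the other two are nested. Apply (6.1), with $\delta=\exp(-L^2)$, to all intersections of at most $2n+3$ basic sets. Sauer's lemma gives $V\le CL^{n+1}$. This class does not depend on the choice of origin or width.

Now let $W$ and $\psi$ be as in the statement. Replace $\psi$ and the tame boundaries of $W$ by their polynomials from Lemma 1(i), obtaining $\Psi$ and $\widetilde W$. The symmetric difference of $W$ and $\widetilde W$ lies in at most two strips $\{x\in G,\ |y-P(x)|\le\omega\}$. Each strip has $m\rho$-measure at most $1$, and by (6.1) it contains at most $CV$ observations. The replacements therefore change the left side of (4.1) by at most $CV\sup_G|\psi|+Cm\omega$.

On $G$ we have
$$\Psi=\int_0^{\sup_G|\psi|+\omega}\big(\mathbf 1\{\Psi>t\}-\mathbf 1\{\Psi<-t\}\big)\,dt.$$
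Within $X\times\mathbb R$, the sets $\widetilde W\cap\{\pm\Psi>t\}$ belong to our class, and their $m\rho$-measure is at most $m\rho(W)+2$. Integrating (6.1) in $t$ proves (4.1). Taking $\psi=1$ gives (4.2). $\square$
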